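# The Exact Price of Truthfulness in Randomised Absolute-Error Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best approximation ratio that a randomised truthful mechanism can guarantee for the mean absolute error ($MAE$), when each data source owns many training points and wants a good fit on those points. For the one-parameter models of Dekel, Fischer and Procaccia, the published bounds have stood at $1.33$ and $3$ since 2009. We prove that the answer is $2$, and we give the exact value for every weighting of the sources. We then solve the problem for every closed convex hypothesis class, when the $n$ sources label the same inputs. Only two values occur. With equal weights, products of one-parameter models cost $2$ (or $2n^2/(n^2+1)$ for odd $n$), and all other classes cost $3-2/n$. The second case includes simple linear, isotonic, Lipschitz and kernel regression. The main obstacle is that a mechanism may predict badly on purpose, so as to learn how much each source cares. We show that this does not improve the worst case. We also obtain the exact ratio for quantile estimation.

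**Keywords:** Incentive-Compatible Learning, Regression, Mean Absolute Error, Randomised Mechanisms, Approximation Ratio

## 1 Introduction

Training data are often pooled from parties who have a stake in the fitted model (Perote and Perote-Peña, 2004; Dekel et al., 2010; Chen et al., 2018). A retailer, for example, may fit one demand model to the reports of its stores. Each store then has a reason to distort its labels, so that the model suits its own customers.

### 1.1 Literature survey: Truthful mechanisms and approximation ratios

Dekel et al. (2010) formalised this situation. There are $n\ge2$ agents with public weights $w_i>0$ that sum to $1$, e.g., their shares of the data. Agent $i$ has $N_i$ public inputs $x_{ij}$, and $m$ private real labels $y_{ijl}$ at each input. The individual and pooled errors of a hypothesis $f\in\mathcal F$ are

$$L_i(f)=\frac1{mN_i}\sum_{j=1}^{N_i}\sum_{l=1}^m|f(x_{ij})-y_{ijl}|,\qquad L(f)=\sum_{i=1}^n w_iL_i(f).$$

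A *mechanism* maps the reported labels to a random $f\in\mathcal F$, without payments.

- It is *truthful* if no agent can lower $\mathbb E L_i(f)$ by misreporting, whatever the others report.
- It has *ratio* $R$ if $\mathbb E L(f)\le R\min_{\mathcal F}L$ whenever the reports are true.

Fix the class, the inputs and the weights. Let $R_m$ be the infimum of the ratios of truthful mechanisms. The price of truthfulness is the worst case over sample sizes, $R^*:=\sup_m R_m$.

### 1.2 Literature survey: Known bounds for regression

If each agent owns a single point, minimising $MAE$ over a convex class, with suitable tie-breaking, is already truthful (Dekel et al., 2010). The squared error in that setting was studied by Chen et al. (2018), and Huang et al. (2026) recently found its optimal ratio.

With several points per agent, minimising $MAE$ is no longer truthful. For constant functions, and for lines through the origin, Dekel et al. (2010) proved that the optimal deterministic ratio is $3$. Procaccia and Tennenholtz (2009) took up the randomised question, as facility location with several locations per agent. They achieved $2+|w_1-w_2|$ for two agents. Lu et al. (2009) achieved $3-2\min_iw_i$ for $n$ agents, and proved a lower bound of $1.33$ by linear programming. To our knowledge, this gap has remained open, even for two agents of equal weight.

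### 1.3 Literature survey: Related results in classification, voting and trade

Tight constants are known when the outcome must come from a fixed finite list. The value is $2$ for two constant classifiers (Meir et al., 2012) and for candidates on a line (Feldman et al., 2016). It is $3-2/n$ for a worst-case class of classifiers on shared inputs (Meir et al., 2011, 2012). Our upper bounds adapt the lotteries of these papers, together with the proportional-to-squares rule of Anshelevich and Postl (2017).

The lower bounds of these papers do not carry over. A regression mechanism can predict outside the range of the labels. This hurts every agent and so acts as a payment, and payments can reveal the strength of a preference. The random dictatorship theorems of Gibbard (1977), Hylland (1980) and Dutta et al. (2007) do not apply either, because they require unrestricted preferences.

Our lower bounds use the payment identity of Myerson (1981) for two agents at once, and compare the resulting mixed differences. This idea appears in Hagerty and Rogerson (1987) for bilateral trade. Barberà et al. (1998) prove a related additive decomposition for smooth voting rules.

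## 2 Main contributions and organisation

Our central result is the exact value of $R^*$ for one-parameter models. Write $w(S)=\sum_{i\in S}w_i$, and define

$$\rho_1(w):=\max_{S\subseteq\{1,\dots,n\}}\frac1{w(S)^2+(1-w(S))^2},\qquad \rho_2(w):=1+\frac{2}{\sum_i w_i/(1-w_i)}.$$

In Section 3, we attain $\rho_1\le2$ for any number of agents. In Section 4, we prove that no truthful mechanism does better, with an explicit bound for finite $m$. This closes the gap of Section 1.2. In Section 5, we treat every closed convex class on shared inputs. We show that $R^*$ equals $\rho_1$ or $\rho_2$, and we determine which. Section 6 extends the one-parameter result to the quantile loss, and Section 7 concludes.

## 3 Mapping the agents' medians to a bound on the pooled error

Let $f_\beta(x)=\beta x$, with $\beta\in\mathbb R$ and non-zero scalar inputs. Constant functions are the case $x_{ij}=1$. Put $s_i=\frac1{N_i}\sum_j|x_{ij}|$. Then

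$$L_i(f_\beta)=s_i\int|\beta-b|\,d\mu_i(b),$$

where the probability measure $\mu_i$ gives each point $y_{ijl}/x_{ij}$ a mass proportional to $|x_{ij}|$. The *effective weights* $\omega_i=w_is_i/\sum_kw_ks_k$ are public. For constant functions, $\omega=w$.

Let $b_i$ be the lowest median of $\mu_i$, and put

$$P(t)=\sum_{i:\,b_i\le t}\omega_i,\qquad G(P)=\frac{P^2}{P^2+(1-P)^2}.$$

**Theorem 1.** *Draw $\xi$ uniformly from $(0,1)$, and output $\beta=\min\{t:G(P(t))\ge\xi\}$. This mechanism is truthful for each value of $\xi$, and has ratio $\rho_1(\omega)$ for every $m$.*

**Proof.** Fix $\xi$, and note that $G$ is increasing. If $b_i<\beta$, no report of agent $i$ raises $P$ on $[b_i,\beta)$, so no report lowers the output. If $b_i>\beta$, no report lowers $P(\beta)$, so no report raises the output. Since $L_i$ is convex and minimal at $b_i$, the mechanism is truthful.

Let $\Phi(t)=\sum_i\omega_i\mu_i((-\infty,t])$. Up to a constant factor,

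$$L(f_\beta)=\int\Big[\mathbf 1\{\beta\le t\}(1-\Phi(t))+\mathbf 1\{\beta>t\}\Phi(t)\Big]dt.\tag{1}$$

For every $\beta$, the integrand is at least $\min(\Phi,1-\Phi)$.

Fix $t$, and write $P=P(t)$ and $Q=1-P$. The definition of the medians gives $\Phi\ge P/2$ and $1-\Phi\ge Q/2$. Also, $\Pr(\beta\le t)=G(P)$. Suppose that $\Phi\le\frac12$. If $P=0$, the expected integrand is $\Phi$. Otherwise $1-2\Phi\le2\Phi Q/P$, and the expected integrand is

$$\Phi+G(P)(1-2\Phi)\le\Phi\Big(1+\frac{2PQ}{P^2+Q^2}\Big)=\frac{\Phi}{P^2+Q^2}\le\rho_1(\omega)\,\Phi.$$

The case $\Phi\ge\frac12$ is symmetric. Integrating over $t$ completes the proof. ∎

## 4 Why deliberate errors fail to improve the ratio

The mechanism above ignores how strongly each agent prefers its median. A mechanism that elicited this strength might be expected to do better. We therefore ask:

*Given (1) a one-parameter model, and (2) the effective weights, how small can the ratio of an arbitrary truthful mechanism be?*

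### 4.1 Two consequences of truthfulness

The first observation is standard (cf. Lu et al., 2010).

**Lemma 2.** *Under a truthful mechanism, a set of agents whose losses are positive multiples of one function cannot gain by misreporting jointly.*

**Proof.** Correct their reports one at a time. No correction increases the expectation of the common function. ∎

The second is the main step. In our application, $\pi$ will be the mean prediction, $W$ the deliberate error, and $a,b$ the strengths of two opposed preferences.

**Lemma 3.** *Let $1\le k<\min(M_1,M_2)$ be integers. Let $\pi(a,b)\in[0,1]$ and $W(a,b)\ge0$ be defined for integers $0\le a\le M_1$ and $0\le b\le M_2$. Suppose that $W(M_1,0)=W(0,M_2)=0$, and that for all $a,b$:*

- *$a'=a$ minimises $W(a',b)-a\,\pi(a',b)$;*
- *$b'=b$ minimises $W(a,b')+b\,\pi(a,b')$.*

*Then $\pi(M_1,k)-\pi(k,M_2)\le2/k$.*

**Proof.** Let $\Delta_a,\Delta_b$ denote forward differences. Comparing $a$ with $a+1$ in both directions, and likewise $b$ with $b+1$, gives

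$$0\le p:=\Delta_aW-a\Delta_a\pi\le\Delta_a\pi,\qquad 0\le q:=\Delta_bW+b\Delta_b\pi\le-\Delta_b\pi .$$

In particular, $\sum_bq(a,b)\le1$ for every $a$.

The function $W(\cdot,0)$ is non-negative and non-decreasing, and it ends at $0$. Hence it vanishes. It follows that $p(a,0)=0$ for all $a$, and that $\pi(k,0)=\pi(M_1,0)$.

Because $\Delta_a\Delta_bW=\Delta_b\Delta_aW$,

$$(a+b)\,\Delta_a\Delta_b\pi=\Delta_aq-\Delta_bp.$$

Divide by $a+b$, and sum over $k\le a<M_1$ and $0\le b<k$:

$$\pi(M_1,k)-\pi(k,k)=\sum_{a,b}\frac{\Delta_aq}{a+b}-\sum_{a,b}\frac{\Delta_bp}{a+b}.\tag{2}$$

Sum the last term by parts in $b$. Every $p(a,b)$ with $b\ge1$ receives a positive coefficient, and $p(a,0)=0$. The second sum in (2) is therefore non-negative.

For the first sum, summation by parts in $a$ gives, for each $b$,

$$\sum_{a=k}^{M_1-1}\frac{\Delta_aq(a,b)}{a+b}\le\frac{q(M_1,b)}{M_1-1}+\sum_{a=k+1}^{M_1-1}q(a,b)\Big(\frac1{a-1}-\frac1a\Big).$$

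The coefficients on the right total $1/k$. Summing over $b$ gives $\pi(M_1,k)-\pi(k,k)\le1/k$.

Exchanging $a$ with $b$ and $\pi$ with $1-\pi$ preserves the hypotheses. This gives $\pi(k,k)-\pi(k,M_2)\le1/k$. ∎

### 4.2 The optimal ratio, given the weights

**Theorem 4.** *For a one-parameter model, $R^*=\rho_1(\omega)$. For even $m$,*

$$\rho_1(\omega)-O(m^{-1/2})\le R_m\le\rho_1(\omega),$$

*where the implied constant depends only on $\omega$. If some set of agents has effective weight $\frac12$, then $R_m\ge2-6/\sqrt m$ for even $m$.*

**Proof.** The upper bound is Theorem 1. Let $m=2M$, and take a truthful mechanism of finite ratio $R$.

Say that an agent has *type* $v\in[-1,1]$ if, at each of its inputs $x$, exactly $M(1+v)$ labels equal $x$ and the rest equal $0$. Let $\bar\beta$ be the point of $[0,1]$ nearest to $\beta$. Then

$$\frac{L_i(f_\beta)}{s_i}=\frac{1+v}2-v\bar\beta+|\beta-\bar\beta|.\tag{3}$$

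Choose $S$ attaining $\rho_1(\omega)$, and put $P=\omega(S)$ and $Q=1-P$. Both are positive. Give the agents in $S$ type $a/M$, and the others type $-b/M$. On this profile, define

$$\pi(a,b)=\mathbb E\bar\beta,\qquad W(a,b)=M\,\mathbb E|\beta-\bar\beta|.$$

Lemma 2 and (3) give the two minimisation conditions of Lemma 3, with $M_1=M_2=M$.

At $(M,0)$, the agents outside $S$ have type $0$ and care only about $W$. They could jointly report type $1$. All labels would then fit $\beta=1$ exactly, and the finite ratio would force that output. Thus $W(M,0)=0$ by Lemma 2. Likewise, $W(0,M)=0$. So Lemma 3 applies.

Let $k=\lceil\sqrt M\rceil$ and $\varepsilon=k/M$, with $M$ large enough that $\varepsilon<\min(P/Q,Q/P)$. Up to a constant factor, the pooled error is (3) evaluated at the $\omega$-weighted mean type. Compare the mechanism with $\beta=1$ at $(M,k)$, and with $\beta=0$ at $(k,M)$:

$$(P-\varepsilon Q)\big(1-\pi(M,k)\big)\le(R-1)\frac{Q(1+\varepsilon)}2,$$

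$$(Q-\varepsilon P)\,\pi(k,M)\le(R-1)\frac{P(1+\varepsilon)}2.$$

Combining these with Lemma 3,

$$1-\frac2k\le(R-1)\,\frac{1+\varepsilon}2\Big(\frac Q{P-\varepsilon Q}+\frac P{Q-\varepsilon P}\Big).\tag{4}$$

Hence $R\ge1+\frac{2PQ}{P^2+Q^2}-O(M^{-1/2})=\rho_1(\omega)-O(m^{-1/2})$.

For $P=Q=\frac12$ and $M\ge4$, inequality (4) gives

$$R\ge1+\Big(1-\frac2k\Big)\frac{M-k}{M+k}\ge1+\Big(1-\frac2{\sqrt M}\Big)^2\ge2-\frac6{\sqrt m}.$$

For $M<4$, the claimed bound is below $1$. ∎

**Remark.**

- For constant functions and equal weights, $R^*=2$ if $n$ is even, and $R^*=2n^2/(n^2+1)$ if $n$ is odd.
- The lower bound assumes no continuity, anonymity or invariance of the mechanism.
- The lower bound needs truthfulness only in expectation, while Theorem 1 is truthful for every random seed. The two notions thus have the same price.

## 5 Why all other convex classes reduce to a random dictator's ratio

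From here on, all agents have the same $N$ inputs. We identify a hypothesis with its vector $z\in\mathbb R^N$ of predictions, and use the norm $\|z\|=\frac1N\sum_j|z_j|$.

Call $\mathcal F\subseteq\mathbb R^N$ *separable* if the coordinates split into blocks so that $\mathcal F$ is a Cartesian product of convex sets, one per block, each of dimension at most $1$. The question is now:

*Given (1) shared inputs, and (2) any closed convex class, what is the price of truthfulness?*

**Theorem 5.** *Let $\mathcal F\subseteq\mathbb R^N$ be closed and convex, with more than one element.*

1. *If $\mathcal F$ is separable, then $R^*=\rho_1(w)$.*
2. *Otherwise, $R^*=\lim_{m\to\infty}R_m=\rho_2(w)$.*

The proof occupies the rest of this section.

### 5.1 Separable classes, and the general upper bound

Let $\mathcal F$ be separable. Every loss is a sum over the blocks. On a block of dimension $1$, the predictions are $z^\circ+\beta x$, with $\beta$ in a closed interval $I$, and the effective weights are $w$. Run the mechanism of Theorem 1 on each such block, with each $b_i$ replaced by its nearest point in $I$.

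The proof of truthfulness is unchanged. In (1), thresholds interior to $I$ are bounded as before. Thresholds outside $I$ cost the same for every hypothesis, as do coordinates with $x_j=0$. Hence the ratio is $\rho_1(w)$.

For the lower bound, take two hypotheses that differ on only one block, and parametrise them as $\beta=0$ and $\beta=1$. Draw the labels from their predictions, as in Theorem 4. The error on coordinates where they agree is the same for all agents, and is added to the last term of (3). The proof of Theorem 4 then applies. This proves part 1.

For an arbitrary $\mathcal F$, we use the lottery of Meir et al. (2011). Choose agent $i$ with probability proportional to $w_i/(1-w_i)$, and output a minimiser $z^i$ of its reported loss. This is truthful. If $z^*$ minimises $L$, then

$$\|z^i-z^*\|\le L_i(z^i)+L_i(z^*)\le2L_i(z^*).$$

Each loss is $1$-Lipschitz, so $L(z^i)\le L(z^*)+2(1-w_i)L_i(z^*)$. Averaging over $i$ gives the ratio $\rho_2(w)$. Only the lower bound in part 2 remains.

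### 5.2 A rectangle identity for truthful outcomes

The expected loss of an outcome is affine in the agent's label frequencies. We isolate this structure.

Let $T$ be a finite-dimensional convex set of *types*, and let $h:T\to\mathbb R$. A *scheme for $h$* assigns to each profile $\mathbf v\in T^n$ an affine function $C_{\mathbf v}$ on $T$, called its *outcome*. We require uniformly bounded slopes, and

$$C_{\mathbf v}(v_i)\le C_{(u,\mathbf v_{-i})}(v_i)\quad\text{for all }i,\ \mathbf v,\ u,\tag{5}$$

$$C_{(u,\dots,u)}(u)=h(u)\quad\text{for all }u.\tag{6}$$

The proof of Lemma 2 applies to schemes. It shows that every outcome is at least $h$ throughout $T$. It also shows that merging several agents into one, by giving them a common type, again yields a scheme.

**Lemma 6.** *In a two-agent scheme, let $[a,a']$ and $[b,b']$ be disjoint segments of one line in $T$. Then $C_{a,b}+C_{a',b'}=C_{a,b'}+C_{a',b}$ on that line.*

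**Proof.** Identify the line with a real interval, and let $\sigma(s,t)$ be the slope of $C_{s,t}$. By (5), the function $s\mapsto C_{s,t}(s)=\min_uC_{u,t}(s)$ is concave and Lipschitz, with supergradient $\sigma(s,t)$. Therefore

$$C_{s,t}(s)-C_{a,t}(s)=\int_a^s\big[\sigma(r,t)-\sigma(a,t)\big]\,dr.$$

For $s\in[a,a']$ and $t\in[b,b']$, let $D_{s,t}=C_{s,t}-C_{a,t}-C_{s,b}+C_{a,b}$, and let $d(s,t)$ be its slope. The last display, and its counterpart for the second agent, give

$$D_{s,t}(s)=\int_a^sd(r,t)\,dr,\qquad D_{s,t}(t)=\int_b^td(s,r)\,dr.\tag{7}$$

The difference of these two values is $(s-t)\,d(s,t)$.

Let $\delta>0$ be the distance between the segments, put $\lambda=4/\delta$, and let

$$A=\sup_{s,t}|d(s,t)|\,e^{-\lambda(|s-a|+|t-b|)}<\infty.$$

Bounding the integrals in (7) gives $\delta A\le2A/\lambda=\delta A/2$. Thus $d=0$, and (7) gives $D_{s,t}=0$. ∎

### 5.3 The outcome, given two competing hypotheses

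Fix a two-agent scheme, and affine functions $\varphi,\psi\ge h$. We use the following terms.

- A *$\varphi$-type* is a type $v$ with $h(v)=\varphi(v)<\psi(v)$ and $C_{v,v}=\varphi$. A *$\psi$-type* is defined symmetrically.
- A *tie* is a type $c$ with $h(c)=\varphi(c)=\psi(c)$, such that every outcome $C$ with $C(c)=h(c)$ is a convex combination of $\varphi$ and $\psi$.
- A pair $(v,v')$ is *linked* if $v$ is a $\varphi$-type, $v'$ is a $\psi$-type, and $[v,v']$ contains a tie.

**Lemma 7.**

1. *Every linked pair has $C_{v,v'}=g\varphi+(1-g)\psi$ for some $g\in[0,1]$.*
2. *Suppose that a tie $c_0$ is a limit of $\psi$-types, and that every type near $c_0$ with $\varphi=\psi$ is a tie. Then $g$ is the same for all linked pairs.*

**Proof.** Let $c\in[v,v']$ be a tie, and put $W(s,t)=C_{s,t}(c)-h(c)\ge0$. An agent of type $c$ can copy the other agent's report. Hence $W(v,c)\le W(v,v)=0$, and likewise $W(c,v')=0$.

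For $s\in(c,v]$, apply Lemma 6 to $[s,v]$ and $[c,v']$:

$$W(v,v')=W(v,c)+W(s,v')-W(s,c)\le W(s,v').$$

By (5), $C_{s,v'}(s)\le C_{c,v'}(s)$. Since slopes are bounded, $\limsup_{s\to c}W(s,v')\le W(c,v')=0$. Thus $W(v,v')=0$, and the definition of a tie proves part 1.

Suppose that two linked pairs differ in only one agent's type. Both of that agent's types strictly prefer the same one of $\varphi,\psi$, and each can imitate the other. The two pairs therefore have the same $g$.

Now take any linked pairs $(v,v')$ and $(u,u')$. As a $\psi$-type $e$ tends to $c_0$, so do the points of $[v,e]$ and $[u,e]$ at which $\varphi=\psi$. For $e$ close enough, $(v,e)$ and $(u,e)$ are thus linked. The chain $(v,v'),(v,e),(u,e),(u,u')$ proves part 2. ∎

### 5.4 The outcome, given three competing hypotheses

In this subsection, $T$ is an open planar disc centred at $0$, and $h=\min(\varphi_1,\varphi_2,\varphi_3)$. The $\varphi_k$ are affine and agree at $0$, and $\varphi_1-\varphi_3$ and $\varphi_2-\varphi_3$ are linearly independent. A type has *favourite* $k$ if $\varphi_k$ is strictly smallest there.

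**Lemma 8.** *Every two-agent scheme for $h$ has a number $g\in[0,1]$ with the following property. If $v,v'$ have favourites $k,l$ and $0\notin[v,v']$, then $C_{v,v'}=g\varphi_k+(1-g)\varphi_l$ on $[v,v']$.*

**Proof.** Since $T$ is open, an affine function that is at least $h$ and touches $h$ at $v$ is a convex combination of the $\varphi_k$ that are minimal at $v$.

Let $\{j,k,l\}=\{1,2,3\}$, and consider the pair $(\varphi_k,\varphi_l)$. Types with favourite $k$ are $\varphi_k$-types, and types with favourite $l$ are $\varphi_l$-types. The points of the open ray $\Gamma_{kl}=\{\varphi_k=\varphi_l<\varphi_j\}$ are ties. Lemma 7 thus gives a constant $g_{kl}$ for the linked pairs. Every type with favourite $k$ or $l$ belongs to such a pair, since its partner can be chosen near a point of $\Gamma_{kl}$.

*The six constants agree.* Take $v$ with $\varphi_k(v)<\varphi_j(v)<\varphi_l(v)$. Choose $v'$ with favourite $l$ linked to $v$, and then $u$ with favourite $j$ linked to $v'$. The inequality $C_{v,v'}(v)\le C_{u,v'}(v)$ reads

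$$g_{kl}\,(\varphi_l-\varphi_k)(v)\ge g_{jl}\,(\varphi_l-\varphi_j)(v).$$

Let $v$ tend to a point of $\Gamma_{kj}$. We obtain $g_{kl}\ge g_{jl}$, and hence equality by symmetry. The same argument for the second agent gives $g_{kl}=g_{kj}$. These equalities connect all six constants. Call their common value $g$.

*Equal favourites.* If $k=l$, then $h(v)\le C_{v,v'}(v)\le C_{v',v'}(v)=\varphi_k(v)=h(v)$. The same holds at $v'$. Thus $C_{v,v'}=\varphi_k$ on the segment.

*Different favourites.* If $[v,v']$ meets $\Gamma_{kl}$, the pair is linked, and the claim holds. Otherwise, the segment crosses $\Gamma_{kj}$, then an interval of types with favourite $j$, and then $\Gamma_{jl}$. Take distinct $a,b$ in that interval, with $a$ nearer to $v$. By Lemma 6, on the segment,

$$\begin{aligned}C_{v,v'}&=C_{v,b}+C_{a,v'}-C_{a,b}\\&=[g\varphi_k+(1-g)\varphi_j]+[g\varphi_j+(1-g)\varphi_l]-\varphi_j\\&=g\varphi_k+(1-g)\varphi_l.\qquad∎\end{aligned}$$

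Now take an $n$-agent scheme for $h$, and a non-empty proper set $S$ of agents. Merge $S$ into a first agent, and its complement into a second. Let $g(S)$ be the number given by Lemma 8.

**Lemma 9.** $\sum_i g(\{i\})\ge1$.

**Proof.** By definition, $g(S)+g(S^c)=1$. It therefore suffices to prove $g(S_1\cup S_2)\le g(S_1)+g(S_2)$ for every partition of the agents into non-empty sets $S_1,S_2,S_3$. We may assume that $\gamma:=g(S_1\cup S_2)>0$.

Merge each part, and fix for $S_3$ a type $e$ with favourite $3$. Define

$$C'_{v,v'}=\frac{C_{v,v',e}-(1-\gamma)\varphi_3}{\gamma}.$$

These outcomes satisfy (5). By Lemma 8, $C'_{v,v}(v)=h(v)$ for a dense set of $v$. The function $v\mapsto C'_{v,v}(v)=\min_uC'_{u,u}(v)$ is Lipschitz, so the equality holds everywhere. Thus $C'$ is a scheme for $h$. Let $g'$ be its number from Lemma 8.

Take $v$ with favourite $1$ and $0\notin[v,e]$. The profile $(v,e,e)$ shows that $g(S_1)=\gamma g'$. The profile $(e,v,e)$ shows that $g(S_2)=\gamma(1-g')$. The sum is $\gamma$. ∎

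### 5.5 The lower bound, given a non-separable class

A *box* is a product of compact intervals, some of which may be single points. The next lemma is proved in Appendix A.

**Lemma 10.** *Let $\mathcal F$ be closed, convex and not separable. There are $z^\circ\in\mathcal F$ and a box $B$ such that:*

1. *the closure $K$ of $\bigcup_{m\ge1}m(\mathcal F-z^\circ)$ is a polyhedron;*
2. *$K\cap B$ is a triangle, with vertices $f_1,f_2,f_3$;*
3. *the smallest box containing $f_1$ and $f_2$ meets $K$ exactly in the edge $E=[f_1,f_2]$.*

Suppose that truthful mechanisms of ratio $R$ exist for infinitely many $m$. We must show that $R\ge\rho_2(w)$.

**Step 1: the types.** A type $\nu$ now lists the label frequencies at each input, and $L_\nu$ is the corresponding $MAE$. Let $h(\nu)=\min_KL_\nu$, let $Z_\nu$ be the set of minimisers in $K$, and put $\varphi_k(\nu)=L_\nu(f_k)$. All labels below lie in one finite set $Y$.

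By Appendix B(i), each type $c$ has a constant $\kappa_c>0$ such that

$$L_c(z)\ge h(c)+\kappa_c\operatorname{dist}(z,Z_c)\quad\text{for all }z\in K.\tag{8}$$

The Lipschitz constant of $L_\nu-L_c$ tends to $0$ as $\nu\to c$. Hence

$$Z_\nu\subseteq Z_c\quad\text{for all }\nu\text{ near }c.\tag{9}$$

Write $B=\prod_j[l_j,u_j]$, with centre $o$. Let $\theta$ be a small vector parallel to the triangle. Define $\nu(\theta)$ by giving, at input $j$, frequency $\frac12+\theta_j$ to the label $l_j$ and $\frac12-\theta_j$ to the label $u_j$. On $B$,

$$L_{\nu(\theta)}(z)=\tfrac12\|u-l\|+\tfrac2N\langle\theta,z-o\rangle.$$

The minimisers of $L_{\nu(0)}$ in $\mathbb R^N$ form $B$, so $Z_{\nu(0)}$ is the triangle. By (9), $h=\min_k\varphi_k$ on a small open disc $T_0$ of types $\nu(\theta)$. This disc is as in Section 5.4.

Let $\delta_k$ be the type whose labels all equal the predictions of $f_k$. Let $T$ be the convex hull of $T_0$, $\delta_1$ and $\delta_2$. For each $\nu\in T$, the loss $L_\nu$ is affine on $E$.

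**Step 2: a limiting scheme.** Given $\mathbf v\in T^n$, round the frequencies of each type, by a fixed rule, to multiples of $1/m$. Replace each label $y$ at input $j$ by $z_j^\circ+y/m$, and run the $m$-th mechanism. Map its output back by $z\mapsto m(z-z^\circ)$, and call the result $z^{(m)}\in K$. This change of variables scales all losses equally.

Comparison with $z=0$ gives $\mathbb E\|z^{(m)}\|\le(R+1)\max_{y\in Y}|y|$. We may therefore fix a free ultrafilter on the available values of $m$, and define along it

$$C_{\mathbf v}(\nu)=\lim_m\mathbb E\,L_\nu(z^{(m)}).$$

These functions are affine, have uniformly bounded slopes, and are at least $h$. Rounding changes expected losses by $O(1/m)$, so truthfulness gives (5).

The sets $m(\mathcal F-z^\circ)$ increase with $m$, and their union is dense in $K$. Agents of one common type can force any point of such a set by jointly reporting its predictions as labels. Lemma 2 thus gives (6). Comparison with the same points gives

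$$C_{\mathbf v}(\bar v)\le R\,h(\bar v),\qquad\text{where }\bar v=\sum_iw_iv_i.\tag{10}$$

If an outcome has $C(c)=h(c)$, then (8) gives $\lim_m\mathbb E\operatorname{dist}(z^{(m)},Z_c)=0$. Consequently, for the pair $(\varphi_1,\varphi_2)$ on $T$:

- if $Z_c=\{f_k\}$ with $k\in\{1,2\}$, then $c$ is a $\varphi_k$-type;
- if $Z_c=E$, then $c$ is a tie.

**Step 3: one nearly indifferent agent.** Apply Lemma 9 to the restriction of the scheme to $T_0$. We obtain numbers $g_i=g(\{i\})$ with $\sum_ig_i\ge1$.

Fix $i$, and merge the other agents. Take $c_0\in\Gamma_{12}\subset T_0$, so that $Z_{c_0}=E$. This tie is a limit of types of $T_0$ with the unique minimiser $f_2$. By (9), every type of $T$ near $c_0$ with $\varphi_1=\varphi_2$ has minimiser set $E$, and is a tie. Lemma 7 therefore gives one coefficient for all linked pairs in $T$. Some of these pairs lie in $T_0$ near $c_0$, so the coefficient is $g_i$.

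Give agent $i$ the type $(\frac12+\varepsilon)\delta_1+(\frac12-\varepsilon)\delta_2$, and give the others $\delta_2$. The unique minimisers of these types are $f_1$ and $f_2$. The segment between them contains $\frac12(\delta_1+\delta_2)$, whose minimiser set is $E$ by Lemma 10. The pair is thus linked, and its outcome is $g_i\varphi_1+(1-g_i)\varphi_2$.

The pooled type is $s\delta_1+(1-s)\delta_2$, with $s=w_i(\frac12+\varepsilon)$. Use $h\le\varphi_2$ in (10), and divide by $\|f_1-f_2\|$:

$$g_i(1-s)+(1-g_i)s\le Rs.$$

Letting $\varepsilon\to0$ gives $g_i\le\frac{R-1}2\cdot\frac{w_i}{1-w_i}$. Summing over $i$ gives $R\ge\rho_2(w)$. This completes the proof of Theorem 5. ∎

**Remark.**

- Piecewise constant models on a fixed partition are separable, and cost at most $2$.
- The following classes are not separable, and cost exactly $3-2/n$ under equal weights:
  - affine functions on at least three distinct scalar inputs;
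  - non-decreasing functions, or $1$-Lipschitz functions, on at least two distinct scalar inputs;
  - balls of a reproducing kernel Hilbert space, when the Gram matrix has rank at least two.

## 6 Additional loss functions: the quantile loss

Let $\tau\in(0,1)$ be rational. Replace $|y-\beta|$, for both the agents and the learner, by $\tau(y-\beta)_++(1-\tau)(\beta-y)_+$.

**Theorem 11.** *For constant functions under this loss,*

$$R^*=1+\max_S\frac{PQ}{(1-\tau)P^2+\tau Q^2}\le1+\frac1{2\sqrt{\tau(1-\tau)}},\qquad\text{where }P=w(S),\ Q=1-P.$$

**Proof.** *Upper bound.* In Theorem 1, let $b_i$ be the lowest $\tau$-quantile, and let

$$G(P)=\frac{(1-\tau)P^2}{(1-\tau)P^2+\tau Q^2}.$$

Truthfulness is unchanged. The two costs in (1) become $\tau(1-\Phi)$ and $(1-\tau)\Phi$. We now have $\Phi\ge\tau P$ and $1-\Phi\ge(1-\tau)Q$.

If $PQ=0$, the mechanism pays the smaller cost. Otherwise, if $\Phi\le\tau$, then $\tau-\Phi\le\Phi Q/P$, so the relative excess is at most $GQ/((1-\tau)P)$. If $\Phi\ge\tau$, it is likewise at most $(1-G)P/(\tau Q)$. Both bounds equal the fraction in the statement.

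*Lower bound.* Take $m$ with $\tau m$ an integer, and use labels in $\{0,1\}$. An agent with a fraction $s$ of ones has loss

$$\tau s-(s-1+\tau)\bar\beta+\big[\tau(-\beta)_++(1-\tau)(\beta-1)_+\big].$$

Fix a non-empty proper set $S$. At each input, give the agents outside $S$ exactly $(1-\tau)m+a$ ones, and those in $S$ exactly $(1-\tau)m-b$ ones. Let $\pi=\mathbb E\bar\beta$, and let $W$ be $m$ times the expectation of the bracket.

As in Theorem 4, Lemma 3 applies, now with $M_1=\tau m$ and $M_2=(1-\tau)m$. Take $k=\lceil\sqrt m\rceil$. Comparison with $\beta=1$ and $\beta=0$ gives

$$1-\pi(M_1,k)\le(R-1)\frac{(1-\tau)P}Q+o(1),\qquad\pi(k,M_2)\le(R-1)\frac{\tau Q}P+o(1).$$

The left sides total at least $1-2/k$. Letting $m\to\infty$ proves the formula. The final inequality in the statement is the inequality of arithmetic and geometric means. ∎

## 7 Concluding remarks

We have shown that the optimal randomised ratio for one-parameter regression under $MAE$ is $2$, and have found its value for every weighting of the agents. On shared inputs, every closed convex class has one of two prices, according to whether it is separable. In each case, an optimal mechanism needs only each agent's favourite hypothesis. Eliciting anything more does not improve the worst case.

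Our lower bounds become exact only as $m$ grows. We have not determined $R_m$ for a fixed $m$, and the limiting argument of Section 5.5 gives no rate. Models with several parameters and agent-specific inputs lie outside the scope of this paper.

## Appendix A. Proof of Lemma 10

Let $V$ be the linear span of $\mathcal F-\mathcal F$. We regard the coordinates $z_j$ as linear functionals on $V$.

**Case 1: some minimal linearly dependent set of coordinates has size $r\ge3$.** Renumber so that $\sum_{j\le r}\lambda_jz_j=0$ on $V$, with all $\lambda_j\neq0$. Take $z^\circ$ in the relative interior of $\mathcal F$, so that $K=V$.

Extend $z_2,\dots,z_r$ by further coordinates to a basis of the dual of $V$. Let $J$ contain the indices of this basis other than $2$ and $3$. The conditions $z_j=0$ for $j\in J$ define a plane in $V$. On this plane, the functions $p_j=\lambda_jz_j+\frac13$, for $j=1,2,3$, are barycentric coordinates.

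Define $B$ by $z_j=0$ for $j\in J$, by $p_j\in[0,1]$ for $j\le3$, and by intervals for the remaining coordinates wide enough to impose no further restriction. Then $K\cap B$ is a triangle. Let $f_k$ be its vertex with $p_k=1$.

The vertices $f_1,f_2$ agree on the coordinates in $J\cup\{3\}$. Fixing these coordinates leaves a line in $V$. This proves the third property.

**Case 2: there is no such set.** Choose coordinates $z_1,\dots,z_r$ that form a basis of the dual of $V$. Every other coordinate is a multiple of one of them. In these $r$ coordinates, $\mathcal F$ is a closed convex set with non-empty interior. It is not a product of intervals, since it would then be separable.

By Appendix B(ii), some boundary point $z^\circ$ has a unique supporting hyperplane whose outer normal $\lambda$ has at least two non-zero entries. Say $\lambda_1\lambda_2\ne0$. Then $K=\{z\in V:\sum_{j\le r}\lambda_jz_j\le0\}$.

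Put $p_j=\lambda_jz_j+\frac12$ for $j=1,2$. Define $B$ by $p_1,p_2\in[0,1]$, by $z_3=\dots=z_r=0$, and by wide intervals for the remaining coordinates. Then $K\cap B$ is the triangle $p_1,p_2\ge0$, $p_1+p_2\le1$.

Let $f_1,f_2$ be its vertices with $p_2=0$. They agree on $z_2,\dots,z_r$, which again proves the third property. ∎

## Appendix B. Two facts from convex analysis

**(i) Sharp minima** (Hoffman, 1952; Burke and Ferris, 1993). Let $L$ be the maximum of finitely many affine functions, and let $K$ be a polyhedron on which $L$ has a non-empty set $Z$ of minimisers. Then there is $\kappa>0$ such that $L(z)\ge\min_KL+\kappa\operatorname{dist}(z,Z)$ for all $z\in K$.

**(ii) Tangent half-spaces** (Rockafellar, 1970, Theorem 18.8). An $r$-dimensional closed convex subset of $\mathbb R^r$ is the intersection of its tangent half-spaces. A supporting half-space is *tangent* if its boundary is the unique supporting hyperplane at some point of the set.

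## Appendix C. Consistency checks

For two agents, $\rho_2(w)=1+2w_1w_2/(w_1^2+w_2^2)=\rho_1(w)$. The two cases of Theorem 5 can thus differ only when $n\ge3$. With $\tau=\frac12$, Theorem 11 returns $\rho_1(w)$. Equal weights give the following values.

| $n$ | $2$ | $3$ | $4$ | $5$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\rho_1$ | $2$ | $9/5$ | $2$ | $25/13$ | $2$ |
| $\rho_2$ | $2$ | $7/3$ | $5/2$ | $13/5$ | $3$ |

## References

- E. Anshelevich and J. Postl. Randomized social choice functions under metric preferences. *Journal of Artificial Intelligence Research*, 58, 2017.
- S. Barberà, A. Bogomolnaia and H. van der Stel. Strategy-proof probabilistic rules for expected utility maximizers. *Mathematical Social Sciences*, 35, 1998.
- J. V. Burke and M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31, 1993.
- Y. Chen, C. Podimata, A. D. Procaccia and N. Shah. Strategyproof linear regression in high dimensions. *EC*, 2018.
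- O. Dekel, F. Fischer and A. D. Procaccia. Incentive compatible regression learning. *Journal of Computer and System Sciences*, 76, 2010.
- B. Dutta, H. Peters and A. Sen. Strategy-proof cardinal decision schemes. *Social Choice and Welfare*, 28, 2007.
- M. Feldman, A. Fiat and I. Golomb. On voting and facility location. *EC*, 2016.
- A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45, 1977.
- K. M. Hagerty and W. P. Rogerson. Robust trading mechanisms. *Journal of Economic Theory*, 42, 1987.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.
- Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe and Y. Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.
- A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Mimeo, University of Oslo, 1980.
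- P. Lu, X. Sun, Y. Wang and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. *EC*, 2010.
- P. Lu, Y. Wang and Y. Zhou. Tighter bounds for facility games. *WINE*, 2009.
- R. Meir, S. Almagor, A. Michaely and J. S. Rosenschein. Tight bounds for strategyproof classification. *AAMAS*, 2011.
- R. Meir, A. D. Procaccia and J. S. Rosenschein. Algorithms for strategyproof classification. *Artificial Intelligence*, 186, 2012.
- R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6, 1981.
- J. Perote and J. Perote-Peña. Strategy-proof estimators for simple regression. *Mathematical Social Sciences*, 47, 2004.
- A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *EC*, 2009.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
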